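\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\newcommand{\pal}{\mathrm{pa}_{\mathrm{lag}}}
\newcommand{\pai}{\mathrm{pa}_{\mathrm{inst}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cond}[2]{\par\smallskip\noindent\textbf{(#1) #2.}\ }

\title{Causal Representation Learning with Instantaneous\\ and Lagged Relations in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiability theory tells us when the distribution of a time series determines its latent states and their causal relations. It does not tell us whether they can be computed from a feasible amount of data, and learning a nonparametric observation function is exponentially expensive in the latent dimension. We show that the frame interval decides whether this expense can be avoided. For latent structural autoregressions with additive noise, linear instantaneous effects and nonparametric lagged mechanisms, we give an algorithm whose sample size and running time are polynomial in the dimension, the regularity constants and the inverse accuracy. It uses one noisy trajectory recorded at a polynomial frame rate through an arbitrary unknown smooth immersion. With no auxiliary information, it recovers the latent trajectory up to an affine map. With recurring changes in the noise variances, and under separation and variability conditions, it recovers the individual components and both causal graphs, which may be dense and cyclic. Conversely, at a polynomially coarser frame rate there are observation functions in the same class under which exponentially many frames are indistinguishable from pure noise.
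\end{abstract}

\section{Introduction}

Recordings such as videos and sensor streams are often nonlinear functions of latent variables that influence one another over time. Causal representation learning (CRL) aims to recover these variables and their causal graph \citep{Scholkopf21}. This is impossible without assumptions \citep{HP99}, and most of the theory has concentrated on finding assumptions that make the answer unique. Temporal dependence and nonstationarity have been especially useful \citep{HM16,Morioka21,Yao22}, and recent results cover instantaneous as well as lagged relations \citep{Lippe23,Li25,Yamada26}.

Two obstacles separate these results from a guarantee for learning. The first is statistical. Identification arguments compare derivatives of exact densities throughout the latent space, and covering a $d$-dimensional space takes exponentially many samples. The second is computational. The proposed estimators optimize nonconvex contrastive or variational objectives, with no guarantee of reaching an optimum. The problem is visible in experiments: at a fixed sample size, the instantaneous F1 score reported by \citet{Yamada26} drops from $0.95$ at $d=5$ to $0.14$ at $d=16$. To our knowledge, no published method has polynomial sample size and running time for a nonparametric observation function.

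We give such a method for finely sampled time series. It never estimates the observation function globally. It reads the second derivative of that function at the current state from the next few frames, and uses it to carry one coordinate system along the trajectory. We make three contributions. First, we recover the latent trajectory up to an affine map in polynomial time, with no labels and no ergodicity assumption (Theorem~\ref{thm:affine}). Second, we use changes in the noise variances to recover the components and both graphs in polynomial time, with no bound on the in-degree and no parametric form for the lagged mechanisms (Theorems~\ref{thm:scores} and~\ref{thm:graph}). Third, we prove that fine sampling is necessary: without it, exponentially many frames are needed, however much labeled nonstationarity is available (Theorem~\ref{thm:lower}).

\section{Related Work}

Existing guarantees differ in the observation functions they allow and in whether they concern distributions or samples. IDOL \citep{Li25} and iCReN \citep{Yamada26} identify instantaneous and lagged relations from exact distributions, using variability and sparsity conditions. \citet{Wang26} identify an additive-noise latent diffusion and its drift graph from the exact path laws in two variance regimes. We use their condition of distinct variance ratios, which goes back to linear source separation and econometrics \citep{Pham01,Rigobon03}. Polynomial sample bounds are known for linear observation functions \citep{Acarturk24,Lee26}, while finite-sample analyses of contrastive nonlinear ICA concern a prescribed class of encoders \citep{Lyu22,Jiang26}. Table~\ref{tab:related} compares the closest results.

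Our algorithm draws on several older ideas. \citet{Levin05} and \citet{Singer08} treat the local covariance of increments as a Riemannian metric, and the former also uses parallel transport. Both rely on data that fill the state space. \citet{Ehsandoust17} treat nonlinear source separation as a slowly varying linear problem. Recovering a Euclidean path from a connection is stochastic anti-development \citep{Hsu02}, and pre-averaging and realized covariation are standard in high-frequency statistics \citep{Jacod09,AJ14}. Signed areas are a known measure of circulation \citep{Ghanta17}, and the commutator identity in Appendix~\ref{app:scores} is familiar from nonlinear filtering \citep{Wong87}. Our lower bound is a smooth version of a Feistel network \citep{Luby88}. What is new here is that a single trajectory, which never needs to revisit a state, suffices for polynomial-time recovery of the states and graphs, together with the matching qualitative lower bound.

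\begin{table}[t]
\centering\small
\caption{Guarantees of closely related methods.}
\label{tab:related}
\begin{tabular}{l|cccc}
\hline
&\shortstack{Nonparametric\\observation function}&\shortstack{Instantaneous and\\lagged graphs}&\shortstack{Polynomial\\sample size}&\shortstack{No fine sampling\\required}\\
\hline
\citet{Li25}&\checkmark&\checkmark&$\times$&\checkmark\\
\citet{Yamada26}&\checkmark&\checkmark&$\times$&\checkmark\\
\citet{Wang26}&\checkmark&drift graph&$\times$&$\times$\\
\citet{Lee26}&$\times$&static graph&\checkmark&\checkmark\\
\hline
This work&\checkmark&\checkmark&\checkmark&$\times$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setup}

Frames $t=0,\dots,n$ are recorded $\tau$ time units apart, over a duration $T=n\tau\ge1$. At a frame time $s=t\tau$ we also write $z(s)$ for $z_t$, and likewise for other sequences.

\paragraph{Observation model.}
The latent state $z_t\in\R^d$ is observed as $x_t=g(z_t)+\nu_t\in\R^{d_x}$. The function $g$, the dimension $d$ and the law of the measurement noise $\nu_t$ are unknown.

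\paragraph{Latent dynamics.}
The components follow the structural equations
\begin{equation}\label{eq:model}
z_{t,i}=z_{t-1,i}+\sum_{j\ne i}B_{ij}(z_{t,j}-z_{t-1,j})+\tau f_i(z_{t-1})+\sqrt\tau\,\epsilon_{t,i}.
\end{equation}
Put $B_{ii}=0$ and $N=I-B$. The instantaneous and lagged parents of component $i$ are
\[
\pai(i)=\{j:B_{ij}\ne0\},\qquad \pal(i)=\{j:N_{ij}\ne0\ \text{or}\ \partial_jf_i\not\equiv0\}.
\]
For small $\tau$, these are the current and past variables on which the right side of \eqref{eq:model} depends. We call $y_t=Nz_t$ the \emph{structural coordinates}. With $b=f\circ N^{-1}$, they satisfy
\begin{equation}\label{eq:y}
y_t=y_{t-1}+\tau b(y_{t-1})+\sqrt\tau\,\epsilon_t .
\end{equation}

\paragraph{Nonstationary transition noise.}
The $\epsilon_{t,i}$ are mutually independent and centered, with variances $\lambda_i(u_t)$ that depend on a nonrandom label $u_t$. They need not be Gaussian. A \emph{regime} is a maximal interval of constant label, and a \emph{switch} is a frame time between two regimes. The initial state $z_0$ is fixed. We set the scale of the components by requiring $\lambda_i=1$ in the first regime.

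\section{Learnability Analysis}

This section states the guarantees. Section~\ref{sec:alg} describes the three stages of the algorithm, and Appendix~\ref{app} contains the proofs. We write $J^+$ for a pseudo-inverse and $\|\cdot\|_q$ for the $L^q$ norm of a random quantity. The letter $C$ denotes absolute constants, and $\varepsilon,\beta,\gamma\in(0,1/2]$. Running times count arithmetic operations.

\subsection{Recovery of Latent States}

\begin{theorem}[Recovery up to an affine map]\label{thm:affine}
Let $\Lambda\ge2$, and assume the following for all $t$, all $q\ge2$ and $1\le l\le4$.
\cond{i}{Observation function} $g$ is $C^4$ with $\|\nabla^lg\|\le\Lambda$. The Jacobian $\nabla g(z)$ has rank $d$, and $\|\nabla g(z)^+\|\le\Lambda(1+|z|)^4$.
\cond{ii}{Dynamics} $|z_0|$, $\|N\|$ and $\|N^{-1}\|$ are at most $\Lambda$. The function $f$ is $C^4$, with $\|\nabla^lf\|\le\Lambda$ and $\|f(z_t)\|_q\le q\Lambda$.
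\cond{iii}{Noise} $\Lambda^{-1}\le\lambda_i(u_t)\le\Lambda$, and each regime lasts at least $1/\Lambda$ time units. Moreover, $\|\epsilon_t\|_q,\|\nu_t\|_q\le q\Lambda$ and $\E[\nu_t\mid z_{0:n},\nu_{0:t-1}]=0$.

\smallskip\noindent
If $\tau\le(d_x\Lambda T/(\varepsilon\beta))^{-C}$, then Stage~1, given only $\tau$ and $x_{0:n}$, runs in time $n\,d_x^{O(1)}$. With probability at least $1-\beta$, it returns $d$ and a trajectory $\tilde z_{0:n}$ such that
\[
\max_{0\le t\le n}|\tilde z_t-A(z_t-z_0)|\le\varepsilon
\]
for a single matrix $A$ with $\|A\|,\|A^{-1}\|\le\Lambda^{C}$.
\end{theorem}

The theorem removes the nonlinear mixing using polynomially many frames. Condition~(i) imposes no architecture or sparsity on $g$, and $g$ need not be injective. The measurement noise need not be small: for example, each coordinate of $x_t$ may be a single random bit with mean $g_j(z_t)$. The series may have only one regime, and switches need not be known. The proof uses $f$ only through its moment bound, so it also covers drifts with longer memory.

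\subsection{Recovery of the Causal Graph}

We now assume that the $m$ switch times are observed. For a switch $s$, let $\lambda^-$ and $\lambda^+$ be the variance vectors before and after it. Let $v_{s,i}$ be the gradient $\nabla b_i(y(s))$ with its $i$-th entry set to zero, and define the \emph{Jacobian scores}
\[
M_i=\frac1m\sum_{s}v_{s,i}v_{s,i}^\top .
\]
Throughout, $Q=d_x\Lambda/(\gamma\varepsilon\beta)$.

\begin{theorem}[Structural coordinates and Jacobian scores]\label{thm:scores}
Assume Conditions (i)--(iii) and the following.
\cond{iv}{Informative switches} $m\ge1$, and at every switch the ratios $\lambda_i^+/\lambda_i^-$, $i=1,\dots,d$, differ pairwise by at least $\gamma$.

\smallskip\noindent
If $\tau\le(QT)^{-C}$, then Stage~2 runs in time $n\,d_x^{O(1)}$, and with probability at least $1-\beta$ there is a signed permutation matrix $\Xi$, with underlying permutation $\pi$, such that:
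\begin{enumerate}
\item[(a)] $\max_t|\hat y_t-\Xi(y_t-y_0)|\le\varepsilon$;
\item[(b)] if $m\ge Q^C$, then $\|\hat M_{\pi(i)}-\Xi M_i\Xi^\top\|\le\varepsilon$ for every $i$.
\end{enumerate}
\end{theorem}

Without instantaneous relations, $y=z$, so one switch recovers the latent components. In that case the diagonal of $M_i$ lists the mean squared derivatives $(\partial_jf_i)^2$, and thresholding finds every lagged edge of strength above $2\varepsilon$ with no false edges. This includes linear transitions. With instantaneous relations, it remains to find $N$.

\begin{theorem}[Latent components and both graphs]\label{thm:graph}
Assume Conditions (i)--(iv), $m\ge Q^C$, $\tau\le(QT)^{-C}$, and the following.
\cond{v}{Instantaneous relations} Each nonzero $B_{ij}$ has absolute value at least $\gamma$. The product of the coefficients along any directed cycle of $B$ has absolute value at most $1-\gamma$.
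\cond{vi}{Separation} For all $j\ne k$, some set $\pal(i)$ contains $j$ but not $k$.

\smallskip\noindent
Stage~3 runs in time $n\,d_x^{O(1)}$. Outside an event of probability at most $\beta$, it succeeds whenever the trajectory satisfies:
\cond{vii}{Variability} For every $i$ and every $v\in\R^d$ supported on $\pal(i)$,
\[
(Nv)_i^2+\frac1m\sum_s\bigl(v^\top\nabla f_i(z(s))\bigr)^2\ge\gamma|v|^2 .
\]
Success means that, for one signed permutation $\Xi$, the instantaneous and lagged graphs are recovered exactly, $\|\hat B-\Xi B\Xi^\top\|\le\varepsilon$, and
\[
|\hat z_t-\Xi(z_t-z_0)|\le\varepsilon(1+|z_t-z_0|)\qquad\text{for all }t .
\]
\end{theorem}

If two regimes of bounded length alternate, the theorem needs $Q^{O(1)}$ frames and operations in total. Condition~(v) covers directed acyclic graphs with edges of size at least $\gamma$, and it allows feedback as in \citet{Roth15}. Condition~(vi) is the graphical criterion of \citet{Lachapelle22} and is related to the absence of surrounded nodes \citep{Jin23}. If it fails for $(j,k)$, replacing $z_j$ by $z_j+cz_k$ for small $c$ changes neither the observations nor the lagged graph. Condition~(vii) asks that the gradients of each mechanism, together with its row of $N$, span the directions of its parents. It is a first-order condition on the visited states. By contrast, the rank condition of \citet{Yamada26} cannot hold for model~\eqref{eq:model} when there are instantaneous edges, by their Remark~1.

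\subsection{Necessity of Fine Sampling}

For even $d$, call a latent process \emph{$\varrho$-spread} if, conditionally on $z_{0:t-1}$, the first $d/2$ coordinates of $z_t$ lie in any cube of side $\ell$ with probability at most $(\varrho\ell)^{d/2}$. Model~\eqref{eq:model} with Gaussian noise has this property with $\varrho=\Lambda^{3/2}\tau^{-1/2}$. So does every acyclic additive-noise model with noise densities bounded by $\varrho$, whatever its mechanisms and labels.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
For every even $d$ and every $\varrho\ge1$, there is a random injective function $g:\R^d\to\R^{2d}$ that always satisfies Condition~(i) with constant $(d\varrho)^C$ and has the following property. For every $\varrho$-spread process independent of $g$, the laws of
\[
\bigl(z_{0:n},g(z_0),\dots,g(z_n)\bigr)\qquad\text{and}\qquad(z_{0:n},\omega_0,\dots,\omega_n)
\]
are within total variation distance $(n+1)^22^{-d/2}$. Here the $\omega_t$ are uniform on a fixed torus, and are independent of each other and of the latent process.
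\end{theorem}

Consequently, distinguishing two given latent models with the same labels, with success probability $2/3$ for every such $g$, takes at least $2^{d/4}/3$ frames, even without measurement noise. To compare the bounds, fix Gaussian noise and mechanisms satisfying the conditions above with constants polynomial in $d$, and take the $g$ built for an interval $\tau_0$. At interval $\tau_0$, recovery takes exponentially many frames. For the same $g$ and the same mechanisms, polynomially many frames suffice at interval $(\tau_0/d)^{O(1)}$.

Hardness persists when $g$ has a short description.

\begin{corollary}[Efficiently computable observation functions]\label{cor:crypto}
Assume that one-way functions exist, and let $\varrho=d^{O(1)}$. There is a family of polynomial-time computable injective functions $g$, indexed by $d$-bit keys and satisfying Condition~(i) with constant $d^{O(1)}$, with the following property. Observe a polynomial-time samplable $\varrho$-spread process under a random key, with Gaussian measurement noise of standard deviation $2^{-d}$. Then no polynomial-time algorithm distinguishes polynomially many frames from the $\omega_t$ plus the same noise with non-negligible advantage.
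\end{corollary}

\section{Learning Framework}\label{sec:alg}

All scales are powers of $r=\tau^{1/72}$, $\kappa=r^{1/3}$ and $\rho=m^{-1/32}$. Durations are rounded down to whole frames and counts to integers, and normalizations use the rounded values. This affects only constants, so we suppress it. For sequences $U,V$ and a scale $\zeta$, define the realized covariation
\[
[U,V]_\zeta(s)=\zeta^{-2}\sum_{0\le j<\zeta^{-2}}\Delta_jU\otimes\Delta_jV,\qquad
\Delta_jU=U(s+(j+1)\zeta^4)-U(s+j\zeta^4).
\]

\paragraph{Stage 1: local geometry.}
Let $\bar x(s)$ be the mean of the $r^{-36}$ frames starting at time $s$, and set
\[
\hat a=[\bar x,\bar x]_{r^6},\qquad \hat\Theta=[\hat a,\bar x]_{r^2}.
\]
Let $\hat\Pi$ be the projection onto the eigenvectors of $\hat a$ with eigenvalues above $r$, and put $\hat a^+=(\hat\Pi\hat a\hat\Pi)^+$. The rank of $\hat\Pi(0)$ is the estimate of $d$.

Our target is the tensor
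\[
\Gamma[v]w=\nabla^2g(z)[J^+v,J^+w],\qquad J=\nabla g(z),\quad v,w\in\R^{d_x},
\]
where $\Gamma[v]$ is a $d_x\times d_x$ matrix. Write $\Theta[v]$ for the contraction of the last index of $\Theta$ with $v$. We use the formula
\begin{equation}\label{eq:koszul}
\begin{gathered}
2\Gamma[v]w=K[v]a^+w+K[w]a^+v-a\,c(v,w),\\
K[v]=\Theta[a^+v],\qquad c(v,w)_j=(a^+v)^\top K[e_j]\,a^+w .
\end{gathered}
\end{equation}
Evaluate it with $\hat a,\hat a^+,\hat\Theta$ at the times $s$, $s+3r^4$ and $s+6r^4$. Let $\hat\Gamma(s)$ be the entrywise median of the three results.

\paragraph{Stage 1: transport.}
Use the grid $s_k=kr^2\le T-8r^4$, and let a subscript $k$ denote evaluation at $s_k$. Let the columns of $F_0$ be an orthonormal basis of the range of $\hat\Pi_0$, and set $\tilde z(0)=0$. With $v=\bar x(s_{k+1})-\bar x(s_k)$, compute
\begin{equation}\label{eq:transport}
\begin{aligned}
p&=v-\tfrac12\hat\Gamma_k[v]v,&
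U_k&=\bigl(I-\tfrac12\hat\Gamma_{k+1}[p']\bigr)^{-1}\bigl(I+\tfrac12\hat\Gamma_k[p]\bigr),\\
p'&=v+\tfrac12\hat\Gamma_{k+1}[v]v,&
F_{k+1}&=\hat\Pi_{k+1}U_kF_k,\qquad \tilde z(s_{k+1})=\tilde z(s_k)+F_k^+p .
\end{aligned}
\end{equation}
At other times, $\tilde z$ keeps its value from the preceding grid point.

\paragraph{Stage 2: structural coordinates.}
Compute $[\tilde z,\tilde z]_\kappa$ at the start of each regime, and call the results $\hat\Sigma_0,\hat\Sigma_1,\dots$. Let $\hat O$ be an orthogonal matrix of eigenvectors of $\hat\Sigma_0^{-1/2}\hat\Sigma_1\hat\Sigma_0^{-1/2}$, and put $H=\hat O^\top\hat\Sigma_0^{-1/2}$. Output $\hat y_t=H\tilde z_t$. Estimate the variances in regime $j$ by the diagonal of $H\hat\Sigma_jH^\top$.

\paragraph{Stage 2: Jacobian scores.}
Take four consecutive time blocks of lengths $(h_1,h_2,h_3,h_4)=(\rho^2,\rho^4,\rho^8,\rho^{16})$. Let $w^l$ be the increment of $\hat y$ over block $l$, divided by $h_l$. For fixed $i$ and $j,k\ne i$, form the product of two signed areas,
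\[
X_{jk}=(w^1_jw^2_i-w^1_iw^2_j)(w^3_kw^4_i-w^3_iw^4_k).
\]
At each switch, compute this statistic three times. The switch is placed at the end of block 4 for $X^{--}$, at the end of block 2 for $X^{-+}$, and at the start of block 1 for $X^{++}$. Using the estimated variances, set
\begin{equation}\label{eq:score}
\begin{gathered}
(\alpha_j^-,\alpha_j^+)=\frac{(\lambda_i^+,\,-\lambda_i^-)}{\lambda_i^+\lambda_j^--\lambda_i^-\lambda_j^+},\\
(\hat M_i)_{jk}=\frac1m\sum_s\bigl(\alpha_j^-\alpha_k^-X^{--}_{jk}+\alpha_j^-\alpha_k^+X^{-+}_{jk}+\alpha_j^+\alpha_k^-X^{-+}_{kj}+\alpha_j^+\alpha_k^+X^{++}_{jk}\bigr).
\end{gathered}
\end{equation}
Set row and column $i$ of $\hat M_i$ to zero, and symmetrize.

\paragraph{Stage 3: causal-graph estimation.}
All tests for zero in this stage use the threshold $\sqrt\rho$. Let $V_i$ be the range of $e_ie_i^\top+\hat M_i$, and write $\Pi_V$ for the orthogonal projection onto a subspace $V$. For an index set $\mathcal I$, compute $V_{\mathcal I}=\bigcap_{i\in\mathcal I}V_i$ as the kernel of $\sum_{i\in\mathcal I}(I-\Pi_{V_i})$. Test whether $V\subseteq W$ through $\|(I-\Pi_W)\Pi_V\|$.

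Find $d$ unit vectors one at a time, as follows. Let $W$ be the span of those already found, and start from $\mathcal I=\emptyset$. For $i=1,\dots,d$, add $i$ to $\mathcal I$ if $V_{\mathcal I\cup\{i\}}\not\subseteq W$. Then take a unit vector in $V_{\mathcal I}$.

Stack these vectors as the rows of a matrix, invert it, and set entries below the threshold to zero. Permute the columns to maximize the absolute product of the diagonal entries, which is an assignment problem. Rescale the columns to make the diagonal one, and call the result $\hat N$. Output $\hat B=I-\hat N$ and $\hat z_t=\hat N^{-1}\hat y_t$. The instantaneous graph is the support of $\hat B$. Declare $j$ a lagged parent of $i$ if the $j$-th row of $\hat N^{-1}$ lies in $V_i$.

\section{Discussion and Conclusion}

Our guarantees have four main limitations. First, the polynomials have high degree: the tracking error is of order $\tau^{1/72}$, up to polynomial and logarithmic factors. The result settles a question of complexity, but we do not claim that this form of the algorithm is practical, and we report no experiments. Second, states are recovered along the recorded trajectory, and no encoder is produced for isolated new frames. Third, the transition noise is additive and the instantaneous effects are linear, so our model does not contain that of \citet{Yamada26}. Fourth, graph recovery uses polynomially many switches. We do not know whether fewer suffice for unrestricted mechanisms.

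Within this model, nonparametric CRL is solvable in polynomial time at a fine frame interval and needs exponentially many samples at a polynomially coarser one. Temporal resolution removes the nonlinear mixing, and nonstationarity then reveals the components and their causal relations. The exact threshold for the frame interval remains open, as does the case of state-dependent instantaneous effects.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Concentration}

Put $P=QT$, taking $\gamma=1/2$ for Theorem~\ref{thm:affine}. Note that $d\le d_x$. We write $\tO(\eta)$ for a quantity of norm at most $(P\log(1/\tau))^C\eta$. We take the exponent in the hypothesis on $\tau$ large enough that each $\tO(1)$ factor below is at most $\kappa^{-1/4}$. Then $\tO(\kappa)$ is smaller than any fixed power of $1/P$ that we need.

For a random quantity $X$, write $X\prec_P\eta$ if $\|X\|_q\le(qP)^C\eta$ for all $q\ge2$, and define $\prec_Q$ in the same way. These bounds multiply under products, by H\"older's inequality, and are preserved by conditional expectation. Real martingale differences satisfy
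\[
\Bigl\|\sum_jX_j\Bigr\|_q\le(q-1)\Bigl(\sum_j\|X_j\|_q^2\Bigr)^{1/2}
\]
\citep{Burk88}. Hence a sum of $k$ martingale differences, each $\prec\eta$, is $\prec\sqrt k\,\eta$.

We use two standard perturbation bounds \citep{Stewart90}. If a group of eigenvalues of a symmetric matrix is separated from the others by $\delta$, a symmetric perturbation of norm $\eta<\delta/4$ moves its spectral projection by at most $Cd_x\eta/\delta$. Matrices of equal rank satisfy $\|J_1^+-J_2^+\|\le3\|J_1^+\|\|J_2^+\|\|J_1-J_2\|$.

Let $\Sigma_t=N^{-1}\diag(\lambda(u_t))N^{-\top}$. Its eigenvalues lie in $[\Lambda^{-3},\Lambda^3]$.

\begin{lemma}[A regular trajectory]\label{lem:event}
With probability at least $1-\beta/2$, the following statements hold simultaneously.
\begin{enumerate}
\item[(E1)] $z(s')-z(s)=\tO(\sqrt{s'-s})$ for all frame times $s<s'$.
\item[(E2)] The mean of any $k$ consecutive $\nu_t$ is $\tO(k^{-1/2})$.
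\item[(E3)] If $\xi_1,\dots,\xi_k$ are the increments of $z$ over any $k$ consecutive blocks of length $h$, and $\bar\Sigma$ is the mean of $\Sigma_t$ over these blocks, then
\[
\frac1{kh}\sum_j\xi_j\xi_j^\top=\bar\Sigma+\tO(k^{-1/2}+\sqrt h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An increment over a block of length $h\le T$ is the sum of a drift part $\prec_Ph$ and a noise part $\mu=\sqrt\tau N^{-1}\sum_t\epsilon_t\prec_P\sqrt h$. This gives (E1) in the sense of $\prec_P$. The martingale bound gives (E2) in the same sense. In (E3), replacing each $\xi_j$ by its noise part $\mu_j$ changes the left side by $\prec_P\sqrt h$. The matrices $\mu_j\mu_j^\top/h$ are independent and $\prec_P1$, and their means average to $\bar\Sigma$. Their average is therefore $\bar\Sigma$ up to an error $\prec_Pk^{-1/2}$.

There are $O(n^3)$ statements in all. Markov's inequality with $q=C\log(n/\beta)$ and a union bound finish the proof.
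\end{proof}

The next two subsections are deterministic arguments on this event. By (E1) and Condition~(i), both $z(s)$ and $\nabla g(z(s))^+$ are $\tO(1)$ at every frame time.

\subsection{Local Estimation of the Second Derivative}

We first show that realized covariation turns estimates of two functions into an estimate of the product of their derivatives.

\begin{lemma}[Realized covariation]\label{lem:bracket}
Let $\phi,\psi$ have first and second derivatives $\tO(1)$ on $\R^d$. Suppose that $U=\phi(z)+\tO(\zeta^3)$ and $V=\psi(z)+\tO(\zeta^3)$ at the times used by $[U,V]_\zeta(s)$. Then
\[
[U,V]_\zeta(s)=\sum_{k,l}\bar\Sigma_{kl}\,\partial_k\phi(z(s))\otimes\partial_l\psi(z(s))+\tO(\zeta),
\]
where $\bar\Sigma$ is the mean of $\Sigma_t$ over $(s,s+\zeta^2]$.
\end{lemma}

\begin{proof}
By (E1), $\Delta_jz=\tO(\zeta^2)$, and all states in the window lie within $\tO(\zeta)$ of $z(s)$. Hence $\Delta_jU=\nabla\phi(z(s))\Delta_jz+\tO(\zeta^3)$, and likewise for $V$. Substituting these linear terms changes each of the $\zeta^{-2}$ products by $\tO(\zeta^5)$, and so changes the normalized sum by $\tO(\zeta)$. Now apply (E3) with $k=\zeta^{-2}$ and $h=\zeta^4$.
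\end{proof}

The second derivative of $g$ is determined by the covariance field and its first derivative. The next lemma is Koszul's formula in ambient coordinates.

\begin{lemma}[Second derivative from local moments]\label{lem:koszul}
Let $\Sigma$ be a constant positive definite matrix, $a=J\Sigma J^\top$, and $\Theta=\sum_{k,l}\Sigma_{kl}\,\partial_ka\otimes\partial_lg$. Then \eqref{eq:koszul} holds.
\end{lemma}

\begin{proof}
Since $a^+=(J^+)^\top\Sigma^{-1}J^+$, we have $\Sigma J^\top a^+=J^+$. Thus $K[v]$ is the derivative of $a$ in the direction $J^+v$. The derivative of $J$ in that direction is $\Gamma[v]J$, so
\[
K[v]=\Gamma[v]a+a\Gamma[v]^\top .
\]
Using $\Gamma[v]aa^+=\Gamma[v]$ and the symmetry $\Gamma[v]w=\Gamma[w]v$, we obtain
\[
K[v]a^+w=\Gamma[v]w+a\Gamma[v]^\top a^+w,\qquad
c(v,w)=\Gamma[w]^\top a^+v+\Gamma[v]^\top a^+w .
\]
Add the first identity to its version with $v$ and $w$ exchanged, and subtract $a\,c(v,w)$.
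\end{proof}

\begin{lemma}[Accuracy of the local estimates]\label{lem:local}
At each grid time, $\hat\Pi$ has rank $d$, and
\[
\bar x=g(z)+\tO(r^{18}),\qquad \hat\Pi=JJ^++\tO(r^6),\qquad \hat\Gamma=\Gamma+\tO(r^2).
\]
\end{lemma}

\begin{proof}
The average defining $\bar x$ covers $r^{-36}$ frames and $r^{36}$ time units. So (E1) and (E2) give the first estimate, at every time at which $\bar x$ is used. Lemma~\ref{lem:bracket} with $\zeta=r^6$ gives $\hat a=J\bar\Sigma J^\top+\tO(r^6)$. The matrix $J\bar\Sigma J^\top$ has rank $d$, and the reciprocals of its nonzero eigenvalues are $\tO(1)$. The threshold $r$ therefore selects exactly $d$ eigenvalues, and $\hat\Pi$ and $\hat a^+$ have errors $\tO(r^6)$.

Suppose that $[s',s'+2r^4]$ contains no switch. Then $\bar\Sigma$ is the same matrix $\Sigma$ for all values of $\hat a$ used in $\hat\Theta(s')$. Lemma~\ref{lem:bracket} with $\phi=J\Sigma J^\top$, $\psi=g$ and $\zeta=r^2$ gives $\hat\Theta(s')=\Theta+\tO(r^2)$. Formula~\eqref{eq:koszul} is a polynomial of fixed degree in $a,a^+,\Theta$. By Lemma~\ref{lem:koszul}, it returns the tensor $\Gamma$ at $z(s')$ with error $\tO(r^2)$.

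The three windows used for $\hat\Gamma(s)$ are disjoint and lie in an interval of length $8r^4<1/\Lambda$. At most one of them contains a switch. Their initial states lie within $\tO(r^2)$ of $z(s)$, and $\Gamma$ does not depend on $\Sigma$. Hence two of the three estimates are within $\tO(r^2)$ of the tensor $\Gamma$ at $z(s)$, and so is their median.
\end{proof}

\subsection{Recovery of Latent States}

There are up to $T/r^2$ transport steps, so the error in each step must be much smaller than $r^2$.

\begin{lemma}[One transport step]\label{lem:step}
Let $\xi_k=z(s_{k+1})-z(s_k)$. The quantities in \eqref{eq:transport} satisfy
\[
p=J_k\xi_k+\tO(r^3),\qquad U_kJ_k=J_{k+1}+\tO(r^3),\qquad \|U_k\|\le2 .
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_k=\tO(r)$ and $\mathsf H_k=\nabla^2g(z(s_k))$. Taylor expansion at the two endpoints gives
\[
v=J_k\xi+\tfrac12\mathsf H_k[\xi,\xi]+\tO(r^3)=J_{k+1}\xi-\tfrac12\mathsf H_{k+1}[\xi,\xi]+\tO(r^3).
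\]
In particular $J_k^+v=\xi+\tO(r^2)$, so $\hat\Gamma_k[v]v=\mathsf H_k[\xi,\xi]+\tO(r^3)$. The same holds at $k+1$. Therefore $p=J_k\xi+\tO(r^3)$ and $p'=J_{k+1}\xi+\tO(r^3)$. Since $\hat\Gamma$ has error $\tO(r^2)$,
\[
\hat\Gamma_k[p]J_k=\mathsf H_k[\xi,\cdot]+\tO(r^3),\qquad
\hat\Gamma_{k+1}[p']J_{k+1}=\mathsf H_{k+1}[\xi,\cdot]+\tO(r^3).
\]
Apply the trapezoid rule on the straight segment from $z(s_k)$ to $z(s_{k+1})$. The bound on $\nabla^4g$ gives
\[
J_{k+1}-J_k=\tfrac12(\mathsf H_k+\mathsf H_{k+1})[\xi,\cdot]+\tO(r^3).
\]
Combining the last two displays yields
\[
\bigl(I-\tfrac12\hat\Gamma_{k+1}[p']\bigr)J_{k+1}=\bigl(I+\tfrac12\hat\Gamma_k[p]\bigr)J_k+\tO(r^3).
\]
Both matrices in parentheses are $I+\tO(r)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Put $J_k'=\hat\Pi_kJ_k=J_k+\tO(r^6)$. This matrix has rank $d$, has the same range as $\hat\Pi_k$, and has pseudo-inverse $\tO(1)$. We can therefore write $F_k=J_k'G_k$ with $G_k\in\R^{d\times d}$.

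By Lemma~\ref{lem:step}, $\hat\Pi_{k+1}U_kJ_k'=J_{k+1}'+\tO(r^3)$. The columns of this matrix lie in the range of $J_{k+1}'$, so it equals $J_{k+1}'(I+E_k)$ with $E_k=\tO(r^3)$. Hence
\[
G_{k+1}=(I+E_k)G_k,\qquad \sum_k\|E_k\|=\tO(r).
\]
Let $A=G_0^{-1}=F_0^\top J_0$. Its singular values are those of $J_0'$, so $\|A\|\le\Lambda$ and $\|A^{-1}\|\le2\Lambda(1+\Lambda)^4$. The recursion shows that every $G_k$ is invertible, that $G_k^{-1}=A+\tO(r)$, and that $G_k^{-1}-G_{k-1}^{-1}=\tO(r^3)$.

The position update in step $k$ is $F_k^+p=G_k^{-1}(J_k')^+p=G_k^{-1}\xi_k+\tO(r^3)$. Summing by parts, we get
\begin{align*}
\tilde z(s_k)&=G_{k-1}^{-1}\bigl(z(s_k)-z_0\bigr)-\sum_{j=1}^{k-1}\bigl(G_j^{-1}-G_{j-1}^{-1}\bigr)\bigl(z(s_j)-z_0\bigr)+\tO(r)\\
&=A\bigl(z(s_k)-z_0\bigr)+\tO(r).
\end{align*}
Every frame lies within $2r^2$ time units of its preceding grid point, so (E1) gives
\begin{equation}\label{eq:track}
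\tilde z_t=A(z_t-z_0)+\tO(r)\qquad\text{for all }t .
\end{equation}
This error is at most $\varepsilon$. Each grid point requires $O(r^{-52})$ vector additions and $O(r^{-16})$ operations on tensors of fixed order, while there are $r^{-70}$ frames per grid point. This gives the running time.
\end{proof}

\subsection{Structural Coordinates and Jacobian Scores}\label{app:scores}

\begin{proof}[Proof of Theorem~\ref{thm:scores}(a)]
Let $E=AN^{-1}$, and let $\lambda^{(j)}$ be the variance vector in regime $j$, so that $\lambda^{(0)}=(1,\dots,1)$. By \eqref{eq:track} and Lemma~\ref{lem:bracket} with $\zeta=\kappa$,
\[
\hat\Sigma_j=E\diag(\lambda^{(j)})E^\top+\tO(\kappa).
\]
The matrix $O=(EE^\top)^{-1/2}E$ is orthogonal, and
\[
\hat\Sigma_0^{-1/2}\hat\Sigma_1\hat\Sigma_0^{-1/2}=O\diag(\lambda^{(1)})O^\top+\tO(\kappa).
\]
By Condition~(iv), the entries of $\lambda^{(1)}$ are $\gamma$-separated. Hence $\hat O=O\Xi^\top+\tO(\kappa)$ for a signed permutation $\Xi$, and $H=\Xi E^{-1}+\tO(\kappa)$. It follows that $\hat y_t=\Xi(y_t-y_0)+\tO(\kappa)$. The estimated variances also have error $\tO(\kappa)$, after the same permutation.
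\end{proof}

For part~(b), we first analyze the statistic computed from the true $y$ and the true variances. The bounds here use $\prec_Q$, so they do not grow with $T$. Let $\mathcal F_s$ be generated by the transition noise up to time $s$. In a regime with variances $\lambda$, define the operators
\[
\cD_j\phi=b_j\phi+\lambda_j\partial_j\phi .
\]

\begin{lemma}[One block]\label{lem:block}
Let $[s,s+h]$, with $h\le1$, lie in one regime, and put $w=(y(s+h)-y(s))/h$. Let $\phi$ be the result of applying at most three operators $\cD_k$, from any regimes, to the constant function $1$. Then $w\prec_Qh^{-1/2}$, and
\[
\E\bigl[w_j\,\phi(y(s+h))\mid\mathcal F_s\bigr]-(\cD_j\phi)(y(s))\prec_Q\sqrt h .
\]
\end{lemma}

\begin{proof}
Let $\mu=\sqrt\tau\sum_t\epsilon_t$, summed over the block. It is independent of $\mathcal F_s$, is centered, and has covariance $h\diag(\lambda)$. By \eqref{eq:y} and Condition~(ii), all increments of $y$ within the block are $\prec_Q\sqrt h$. Since $b$ is Lipschitz,
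\[
hw=\mu+h\,b(y(s))+R_1,\qquad R_1\prec_Qh^{3/2}.
\]
The function $\phi$ is a polynomial of degree at most three in $b$ and its derivatives of order at most two. So $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are $\prec_Q1$, uniformly on the segment from $y(s)$ to $y(s+h)$. Taylor's formula gives
\[
\phi(y(s+h))=\phi+\mu^\top\nabla\phi+R_2,\qquad R_2\prec_Qh,
\]
where $\phi$ and $\nabla\phi$ on the right are evaluated at $y(s)$. The product of the two expansions is $\mu_j\phi+hb_j\phi+\mu_j\mu^\top\nabla\phi$, up to an error $\prec_Qh^{3/2}$. Take the conditional expectation and divide by $h$.
\end{proof}

Commutators of these operators contain no derivatives of the function on which they act:
\begin{equation}\label{eq:curl}
\cD_j\cD_i-\cD_i\cD_j=\Omega_{ji},\qquad \Omega_{ji}:=\lambda_j\partial_jb_i-\lambda_i\partial_ib_j .
\end{equation}
This is why products of signed areas estimate products of derivatives of $b$. Write $\Omega^\pm$ for the versions before and after a switch. For $j\ne i$, the definition of $\alpha^\pm$ in \eqref{eq:score} gives
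\begin{equation}\label{eq:solve}
\partial_jb_i=\alpha_j^-\Omega_{ji}^-+\alpha_j^+\Omega_{ji}^+ .
\end{equation}
By Conditions~(iii) and~(iv), $|\alpha_j^\pm|\le\Lambda^3/\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:scores}(b)]
Since $m\ge Q^C$, we may assume $4\rho^2<1/\Lambda$. Fix a switch $s$ and one of the three placements, and let $s_0$ be the start of its first block. Each block lies in one regime. Denote the operators for block $l$ by $\cD^l$.

Apply Lemma~\ref{lem:block} to blocks $4,3,2,1$ in turn. The error from block $l$ is multiplied by one velocity from each earlier block. Its contribution is therefore
\[
\prec_Q\ h_l^{1/2}\prod_{l'<l}h_{l'}^{-1/2}=\rho ,
\]
by the choice of the block lengths. Thus, for any indices $j_1,\dots,j_4$,
\[
\E\bigl[w^1_{j_1}w^2_{j_2}w^3_{j_3}w^4_{j_4}\mid\mathcal F_{s_0}\bigr]-\bigl(\cD^1_{j_1}\cD^2_{j_2}\cD^3_{j_3}\cD^4_{j_4}1\bigr)(y(s_0))\prec_Q\rho .
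\]
Blocks 1 and 2 share a regime, and so do blocks 3 and 4. Antisymmetrize within each pair, and use \eqref{eq:curl} and $y(s)-y(s_0)\prec_Q\rho$. For $(\sigma,\sigma')\in\{(-,-),(-,+),(+,+)\}$, we obtain
\[
\E\bigl[X^{\sigma\sigma'}_{jk}\mid\mathcal F_{s_0}\bigr]-\bigl(\Omega^\sigma_{ji}\Omega^{\sigma'}_{ki}\bigr)(y(s))\prec_Q\rho .
\]
Also $X^{\sigma\sigma'}_{jk}\prec_Q\prod_lh_l^{-1/2}=\rho^{-15}$. For a fixed placement, the windows at different switches are disjoint, so the centered statistics are martingale differences. Their average with the nonrandom weights in \eqref{eq:score} is $\prec_Q\rho^{-15}m^{-1/2}=\rho$.

By \eqref{eq:solve}, the weighted sum of the four products of $\Omega$'s is $\partial_jb_i\,\partial_kb_i$ at $y(s)$. Hence the ideal statistic differs from $M_i$ by $\prec_Q\rho$. Markov's inequality and a union bound show that, with probability at least $1-\beta/2$, this difference is at most $Q^C\rho$ for every $i$.

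Finally, the statistic is equivariant under signed permutations and uses only increments. On the event of Lemma~\ref{lem:event}, substituting the estimates from part~(a) changes it by $\tO(\kappa\rho^{-30})$. Since $\rho^{-32}=m\le\Lambda T$, this is $\tO(\kappa)$, which is at most $\rho$. Therefore
\begin{equation}\label{eq:Merr}
\|\hat M_{\pi(i)}-\Xi M_i\Xi^\top\|\le Q^C\rho\qquad\text{for all }i .
\end{equation}
This is at most $\varepsilon$ when $m$ exceeds a large enough power of $Q$. Beyond Stage~1, the computation uses $O(n)$ operations on tensors of fixed order.
\end{proof}

\subsection{Recovery of the Causal Graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We work on the event in the proof of Theorem~\ref{thm:scores} and assume Condition~(vii). The argument is deterministic, so we may relabel the components and change their signs to make $\Xi=I$. Let $n_j^\top$ be row $j$ of $N^{-1}$, so that $z_j=n_j^\top y$.

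\emph{Parent subspaces.} For $w\in\R^d$, put $v=N^{-1}w$. Then
\[
w^\top(e_ie_i^\top+M_i)w=w_i^2+\frac1m\sum_s\bigl(w^\top\nabla b_i-w_i\partial_ib_i\bigr)^2 .
\]
Since $|\partial_ib_i|\le\Lambda^2$, this lies within a factor $Q^C$ of
\[
w_i^2+\frac1m\sum_s(w^\top\nabla b_i)^2=(Nv)_i^2+\frac1m\sum_s(v^\top\nabla f_i)^2 .
\]
The right side depends only on the entries $v_j=n_j^\top w$ with $j\in\pal(i)$. By Condition~(vii), it lies within a factor $Q^C$ of the sum of their squares. Hence $e_ie_i^\top+M_i$ has range
\[
V_i=\spn\{n_j:j\in\pal(i)\},
\]
and its nonzero eigenvalues are at least $Q^{-C}$.

\emph{Correctness of the tests.} The intersection $V_{\mathcal I}$ is spanned by the $n_j$ with $j\in\bigcap_{i\in\mathcal I}\pal(i)$. If $w=\sum_jc_jn_j$, then
\[
\operatorname{dist}(w,V_i)^2\ge\Lambda^{-2}\sum_{j\notin\pal(i)}c_j^2 .
\]
Summing over $i\in\mathcal I$ gives $\sum_{i\in\mathcal I}\operatorname{dist}(w,V_i)^2\ge\Lambda^{-4}\operatorname{dist}(w,V_{\mathcal I})^2$. So the nonzero eigenvalues of $\sum_{i\in\mathcal I}(I-\Pi_{V_i})$ are at least $\Lambda^{-4}$. Similarly, if $V$ and $W$ are spanned by subsets of the $n_j$, then $\|(I-\Pi_W)\Pi_V\|$ is either zero or at least $\Lambda^{-2}$.

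Every estimated $V_{\mathcal I}$ is computed directly from the estimated $V_i$. Every estimated $W$ is the span of vectors taken from these estimated intersections. Errors therefore do not accumulate between rounds, and by \eqref{eq:Merr} all projections have error at most $Q^C\rho$. For $m$ above a large enough power of $Q$, we have $Q^C\rho<\sqrt\rho<Q^{-C}/2$. Each test then agrees with its exact version.

\emph{The greedy search.} Suppose that $W$ is spanned by a proper subset of the $n_j$. The search maintains $V_{\mathcal I}\not\subseteq W$, so the final $V_{\mathcal I}$ contains some $n_j\notin W$. Consider any $i$ with $j\in\pal(i)$. When $i$ was examined, the candidate intersection contained $n_j$, so $i$ was added to $\mathcal I$. By Condition~(vi), the intersection of these sets $\pal(i)$ is $\{j\}$. Thus $V_{\mathcal I}=\spn(n_j)$. After $d$ rounds, we have every vector $\pm n_j/|n_j|$, in some order, with error $Q^C\rho$.

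\emph{Matching components to shocks.} The inverse of the stacked matrix equals $N$ up to a column permutation, column factors of absolute value in $[\Lambda^{-1},\Lambda]$, and an error $Q^C\rho$. By Condition~(v), thresholding recovers its support exactly, and the nonzero entries have relative error $Q^C\rho$.

Column factors multiply the products for all assignments by the same number. For $N$ itself, the identity assignment has product one. Any other assignment has absolute product at most $1-\gamma$, as we see by decomposing it into cycles. The relative error in a product is at most $2dQ^C\rho<\gamma/4$, so the correct assignment is selected.

Consequently, $\hat N$ has the same support as $N$, and $\|\hat N-N\|\le Q^C\rho$. This gives the claims for $\hat B$, the instantaneous graph and $\hat z_t$. Finally, $n_j\in V_i$ if and only if $j\in\pal(i)$, and this test is decided correctly as above. Stage~3 uses $d^{O(1)}$ matrix operations, one assignment problem, and one matrix--vector product per frame.
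\end{proof}

\subsection{Necessity of Fine Sampling}

Put $k=d/2$, $L=\lceil4\varrho\rceil$ and $\mathbb T=\R/\mathbb Z$. The construction needs a smooth random function whose value is exactly uniform at every point, including points near the boundaries of cells.

\begin{lemma}[A smooth random mask]\label{lem:mask}
There is a random smooth function $\Phi:\R^k\to\R^k$, whose derivatives of orders one to four are always bounded by $(dL)^C$, with the following property. At any fixed points with pairwise $\ell_\infty$ distance at least $1/L$, its values modulo one are independent and uniform on $\mathbb T^k$. The same statement holds with domain $\mathbb T^k$.
\end{lemma}

\begin{proof}
Choose a smooth $1$-periodic function $\chi:\R\to[0,1]$ that vanishes within $1/(8(k+1))$ of the integers and equals one at distance at least $1/(4(k+1))$ from them. Its $l$-th derivative can be taken to be $O(d^l)$ for $l\le4$. For $j=0,\dots,k$, put $w^{(j)}=Lv-\frac{j}{k+1}(1,\dots,1)$. Define
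\[
\Phi(v)=\sum_{j=0}^k\Bigl(\prod_{i=1}^k\chi(w_i^{(j)})\Bigr)R\bigl(j,\lfloor w^{(j)}\rfloor\bigr),
\]
where the table entries $R(j,c)$ are independent and uniform on $[0,1)^k$. Each product vanishes near the discontinuities of the corresponding floor function. So $\Phi$ is smooth and obeys the derivative bounds.

For each coordinate $i$, at most one index $j$ has $\chi(w_i^{(j)})<1$. There are $k$ coordinates and $k+1$ indices, so at least one product equals one. Hence $\Phi(v)$ is uniform modulo one. Points at $\ell_\infty$ distance at least $1/L$ use disjoint table entries, which gives independence. For the domain $\mathbb T^k$, index the table modulo $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take independent masks $\Phi$ on $\R^k$ and $\Phi'$ on $\mathbb T^k$. Let $\psi$ apply $\pi^{-1}\arctan$ to each coordinate, and let $\iota:\mathbb T^d\to\R^{2d}$ apply $\theta\mapsto(\cos2\pi\theta,\sin2\pi\theta)$ to each coordinate. For $z=(z',z'')\in\R^k\times\R^k$, define
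\[
\theta''=\psi(z'')+\Phi(z'),\qquad \theta'=\psi(z')+\Phi'(\theta''),\qquad g(z)=\iota(\theta',\theta''),
\]
with both sums taken modulo one.

The map $\psi$ is injective modulo one. From $g(z)$ we can therefore recover $z'$ and then $z''$, so $g$ is injective. The chain rule bounds its first four derivatives by $(dL)^C$. Its Jacobian is
\[
\nabla\iota\begin{pmatrix}I&\nabla\Phi'\\0&I\end{pmatrix}\begin{pmatrix}\nabla\psi(z')&0\\\nabla\Phi&\nabla\psi(z'')\end{pmatrix}.
\]
Here $\nabla\iota$ is $2\pi$ times an isometry, and $\|(\nabla\psi)^{-1}\|\le\pi(1+|z|^2)$. Inverting the two triangular factors gives $\|\nabla g(z)^+\|\le(dL)^C(1+|z|)^4$. This verifies Condition~(i).

Say that two points collide if their $\ell_\infty$ distance is less than $1/L$. By the spread condition, a given pair of the $z_t'$ collides with probability at most $(2\varrho/L)^k\le2^{-k}$. Conditionally on any latent path without collisions, Lemma~\ref{lem:mask} makes the $\theta_t''$ independent and uniform. A given pair of them then collides with probability $(2/L)^k\le2^{-k}$. If none do, the $\theta_t'$ are independent and uniform conditionally on the latent path and on $\Phi$.

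We can thus couple the two laws so that they agree unless a collision occurs. The probability of a collision is at most $2\binom{n+1}{2}2^{-k}\le(n+1)^22^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crypto}]
One-way functions yield pseudorandom functions with $d$-bit keys, variable-length inputs and polynomially long outputs \citep{HILL99,Goldreich01}. Oracle access to such a function is indistinguishable in polynomial time from oracle access to a random function. Use it to fill both tables, with $3d$ bits per coordinate, and choose $\chi$ to be computable in polynomial time. One evaluation of $g$ reads $2(k+1)$ table entries, so $g$ is computable in polynomial time. Injectivity and Condition~(i) hold for all table values.

With oracle access to the tables, we can simulate the observations in polynomial time, with error $d^{O(1)}2^{-3d}$ in each $g(z_t)$. Truncating uniform table entries to $3d$ bits causes an error of the same order. After the Gaussian measurement noise is added, these errors change the law of polynomially many frames by a negligible amount in total variation. With random tables, Theorem~\ref{thm:lower} shows that the frames are negligibly far from the $\omega_t$ plus noise. A distinguisher for the keyed observations would therefore distinguish the pseudorandom function from a random one.
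\end{proof}

\end{document}
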